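# Nearest Neighbor Classification Using Generalized Data: Tight Bounds and a Separation from Anatomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case cost of $k$-anonymous generalization for nearest neighbor classification. The publisher may release the exact histogram of every attribute in every group, provided that the grouping does not leak how those values combine. We show that 1) on noisy data, a release of $N$ instances with $d$ attributes reveals essentially nothing beyond the marginals of order $O(\log N+d/k)$, and 2) matching the nearest neighbor classifier trained on $n$ original instances takes $n^{\Theta(k)}$ generalized instances. Under $l$-diverse anatomy, the exponent is a constant independent of $l$. If the release conveys only the generalized values, $\exp(\Omega(\sqrt{n\log n}))$ instances are needed already for $k=2$.

## I. Introduction

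A publisher of personal data must decide which details to withhold. Generalization replaces identifying values by ranges, until each instance looks like at least $k-1$ others [3]. Anatomy keeps the values, and hides which member of an $l$-diverse group owns which sensitive value [4], [5].

Mancuhan and Clifton argued that the detail retained by anatomy matters for learning [1]. In their experiment, the nearest neighbor classifier (1-NN) was more accurate on anatomized data than on generalized data. Their theory does not cover generalization. The experiment therefore leaves open whether a better grouping, richer group statistics or a better learner could close the gap.

We prove that in the worst case the gap cannot be closed, and we determine its size. *The lower bounds are information-theoretic, so they apply to every learner.*

Some restriction on the publisher is unavoidable. A contrived algorithm can spell out the original data in binary by using groups of sizes $k$ and $k+1$. We require *swap invariance*: exchanging two values of one attribute inside a group must not change the probability of the output. This covers random grouping and top-down algorithms such as Mondrian [9].

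The contributions are as follows.

1. We bound what any swap-invariant release can reveal. Noisy distributions that share their marginals of order $C(\log N+d/k)$ produce nearly identical releases (Theorem 1). For releases that convey only generalized values, the term $d/k$ disappears (Theorem 2).
2. For $k\ge d$, we characterize the cost of every counting query on noisy data by its approximate degree, up to a factor $\log d$ in the exponent (Corollary 1).
3. We construct classes that 1-NN separates from $n$ instances, although their marginals agree to order $\Omega(\sqrt{d\log n})$ (Theorem 3).
4. We show that generalization raises the sample size of 1-NN to the power $\Theta(k)$, with matching upper and lower bounds (Theorem 4). On the hard distributions, the anatomized 1-NN of [1] needs no additional data.

Related work and definitions come next. Section IV bounds the information in a release, Section V constructs the hard distributions, and Section VI derives the sample complexity.

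## II. Related Work

Aggarwal showed that $k$-anonymity forces heavy suppression in high dimension [7]. This measures distortion, and does not rule out accurate learning from many distorted instances. Brickell and Shmatikov measured the loss of mining utility experimentally [8]. Inan et al. trained distance-based classifiers from per-group attribute statistics [6], which is the baseline used in [1]. Mancuhan and Clifton made a similar comparison for support vector machines [2]. Chen et al. gave learning rates when the pairing of inputs and labels is hidden [16]. Our simple upper bound for anatomy uses covariance debiasing, as their algorithm does.

Wong et al. [10], Cormode et al. [12] and Cohen [13] studied what an algorithm's choice of groups leaks. Xiao et al. designed algorithms that remain private when the adversary knows them [11]. Our invariance conditions are in that spirit, and are forms of coarsening at random [14]. Kasiviswanathan et al. characterized local differential privacy by statistical queries [15]. Theorem 1 and Corollary 1 play a similar role for $k$-anonymity. Recent work gives exponential lower bounds when attributes are erased from individual examples [17].

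The proofs borrow several tools. The duality between agreeing marginals and approximate degree is developed by Bogdanov et al. [18]. Haramaty et al. showed that bounded independence plus noise fools product tests [19]. Polyanskiy et al. used complex analysis to study noise operators [20]. Moment matching by duality appears in Lepski et al. [21], and block composition of such measures is standard in the study of approximate degree [22].

To our knowledge, no earlier work determines the sample complexity of learning from generalized data. The difficulty is that the publisher sees all instances before choosing the groups, so the groups are not independent samples.

## III. Definitions and Notations

An instance is a pair $(x,y)$. The vector $x\in\Sigma^d$ holds the identifying attributes, with $|\Sigma|=q\ge2$. The component $y$ ranges over a finite set and holds the class label and the sensitive value. The training data $D$ consists of $N$ i.i.d. instances. We first define the publishing methods.

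**Definition 1.** A *$k$-anonymizer*, $k\ge 2$, is a randomized algorithm that maps $D$ either to a failure symbol $\bot$ or to a pair $(\Pi,\omega)$. Here $\Pi$ partitions the instances into groups of size at least $k$, and $\omega$ is a finite message. The *release* consists of $\Pi$, $\omega$, all $y_i$, and the histogram of each identifying attribute in each group.

The message can hold the generalized values. The histograms determine the bounding box of each group, and the mean and variance of each attribute.

**Definition 2.** A $k$-anonymizer is *swap-invariant* if the probability of each output $(\Pi,\omega)$ is unchanged when two members of a group of $\Pi$ exchange their values of one identifying attribute.

Thus an adversary who starts with a uniform prior, and knows the algorithm, finds all tables with the published histograms equally likely.

Any grouping that ignores $x$ is swap-invariant. So is any algorithm that recursively splits a cell on one attribute, basing each decision on the per-attribute histograms of that cell. Indeed, an exchange inside a final group changes neither the members nor the histograms of any ancestor cell. Distance-based clustering and outlier suppression generally are not swap-invariant.

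The next definition describes releases that convey nothing beyond the generalized values. A *box* is a set $A_1\times\dots\times A_d\subseteq\Sigma^d$. Its *width* is the number of $j$ with $A_j\ne\Sigma$.

**Definition 3.** A $k$-anonymizer is *box-invariant* if $\omega$ assigns to each group a box containing its members, and $(\Pi,\omega)$ has the same probability on all datasets that have the given $y_i$ and whose groups lie in those boxes. Its release omits the histograms.

An example is a fixed generalization that fails when some nonempty cell has fewer than $k$ instances.

**Definition 4.** An *$l$-diverse anatomization* uses groups in which no sensitive value has frequency above $1/l$. It releases the identifying attributes, class and group of every instance, together with each group's multiset of sensitive values.

We next give two properties of distributions.

**Definition 5.** For $0<\eta<1$, a distribution is *$\eta$-noisy* if it can be sampled as follows. Draw $(u,y)$ from an arbitrary *clean* distribution. Obtain $x$ by independently replacing each $u_j$, with probability $\eta$, by a uniform symbol. The replaced entries are called *fresh*.

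**Definition 6.** Distributions $P$ and $Q$ *agree to order $t$* if they give $(x_S,y)$ the same law for every set $S$ of at most $t$ attributes.

Finally, we define the learning task. Let $\mathcal P$ contain all distributions with $d\le n$ binary identifying attributes, a binary class, and a sensitive attribute whose values each have probability at most $1/(2l)$. The 1-NN classifier uses Hamming distance on the $d+1$ attributes and breaks ties uniformly. As in [1], test instances are unprotected.

**Definition 7.** A publisher and learner *match $n$-instance 1-NN* if, for every $P\in\mathcal P$, their expected error exceeds that of 1-NN on $n$ original instances by at most $0.1$. Both may depend on $n,k,l$ and the attribute domains. The least training sizes that suffice for all domains are denoted by $N_{\rm swap}$, $N_{\rm box}$ and $N_{\rm anat}$, according to the publishing method.

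We write $\mathrm{TV}$ for total variation distance, $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure, and $e_z$ for the unit mass at $z$.

## IV. Information Bounds of Generalized Training Data

This section shows that a release depends essentially only on low-order marginals. The idea is to follow one instance while the fresh entries of its group-mates stay hidden. Constants in this section depend only on $q$ and $\eta$. We begin with three lemmas.

Fix a swap-invariant $k$-anonymizer and an index $i$. Let the other instances be independent and $\eta$-noisy, possibly with different laws. The *view* $V$ is $\bot$ if the algorithm fails. Otherwise it consists of:

- the release;
- the positions of the fresh entries in all instances other than $i$;
- all entries of those instances, except for the fresh entries of the group-mates of $i$, which we call *hidden*.

Consider a view $v\ne\bot$, and let $y_v$ be the value of $y_i$ that it shows. Subtract the shown entries from the histogram of attribute $j$ in the group of $i$. This leaves counts $m_j(a)$, $a\in\Sigma$, for the hidden entries together with entry $(i,j)$. Put

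$$
m_j=\sum_a m_j(a),\qquad \lambda_{v,j}(a)=\frac{q\,m_j(a)}{m_j}-1,\qquad \mathcal E(v)=\sum_{j=1}^d\max_a\lambda_{v,j}(a)^2 .
$$

Each $\lambda_{v,j}$ takes values in $[-1,q-1]$ and sums to zero over $\Sigma$.

**Lemma 1.** *There are constants $\kappa_v\ge0$ such that*

$$
K_v(x):=\Pr[V=v\mid (x_i,y_i)=(x,y_v)]=\kappa_v\prod_{j=1}^d\bigl(1+\lambda_{v,j}(x_j)\bigr). \tag{1}
$$

*Proof.* All datasets compatible with $v$ have the same $y$ values and the same group histograms. They are therefore connected by the exchanges of Definition 2, and the algorithm outputs the pair $(\Pi,\omega)$ of $v$ with the same probability on each.

Given the fresh positions and the shown entries, the hidden entries are independent and uniform. When $x_i=x$, the number of compatible ways to fill the hidden entries of attribute $j$ is

$$
\frac{(m_j-1)!\;m_j(x_j)}{\prod_a m_j(a)!}.
$$

This is proportional to $1+\lambda_{v,j}(x_j)$. No other factor depends on $x$. ∎

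The next lemma says that the publisher cannot select group-mates whose fresh entries are very unbalanced.

**Lemma 2.** *There is a constant $C_2$ such that, for every value of instance $i$ and every $L\ge0$,*

$$
\Pr\bigl[V\ne\bot,\ \mathcal E(V)>C_2(\ln N+d/k+L)\bigr]\le e^{-L}.
$$

*Proof.* Fix a set of $g\ge k-1$ instances other than $i$. Let $m'_j(a)$ count those whose entry $j$ is fresh and equal to $a$, and put

$$
\xi_j=\max_a|m'_j(a)/g-\eta/q|.
$$

The $\xi_j$ are independent. Hoeffding's inequality gives $\Pr[\xi_j>s]\le2qe^{-2gs^2}$, and hence $\mathbb E e^{g\xi_j^2}\le1+2q$. By Markov's inequality,

$$
\sum_j\xi_j^2\le2\ln N+L+\frac{d\ln(1+2q)}{g} \tag{2}
$$

fails with probability at most $(N^{-2}e^{-L})^g$. There are at most $N^g$ sets of size $g$. So (2) holds for all sets simultaneously, except with probability $e^{-L}\sum_{g\ge1}N^{-g}\le e^{-L}$.

Apply this to the group-mates of $i$, for which $m_j(a)=m'_j(a)+\mathbf 1[a=x_{ij}]$. Then

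$$
|q\,m_j(a)-m_j|\le q(2g\xi_j+1).
$$

If $\xi_j\le\eta/(2q)$, then $m_j\ge\eta g/2$. Otherwise $|\lambda_{V,j}(a)|\le q\le2q^2\xi_j/\eta$. In both cases,

$$
|\lambda_{V,j}(a)|\le\frac{2q^2}{\eta}\Bigl(\xi_j+\frac1g\Bigr).
$$

Squaring, summing, and using (2) and $g\ge k/2$ proves the lemma. ∎

The third lemma concerns arbitrary families of product functions. Its bound does not depend on the size of the family.

**Lemma 3.** *Let $\{K_v\}$ be a countable family of the form (1), with $\mathcal E(v)\le B$ for all $v$ and $\sum_vK_v(x)\le1$ for all $x$. Let the signed measure $\Delta$ on $\Sigma^d$ annihilate every function of at most $t$ attributes. Then*

$$
\sum_v\Bigl|\sum_u\Delta(u)\,\mathbb E[K_v(x)\mid u]\Bigr|\le\|\Delta\|_1\,e^{2B/\eta^2}\,\theta^t ,
$$

*where $x$ is the noisy version of $u$ and $\theta\in(0,1)$ is a constant.*

*Proof.* It suffices to treat finite families. For complex $z$, define

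$$
K_v(z;u)=\kappa_v\prod_j\bigl(1+z\lambda_{v,j}(u_j)\bigr).
$$

For real $s\in[-1/(q-1),1]$, the number $K_v(s;u)$ is the mean of $K_v(x)$ when the $x_j$ are independent and

$$
\Pr[x_j=a]=(1-s)/q+s\,\mathbf 1[a=u_j].
$$

Consequently $\sum_vK_v(s;u)\le1$. The value $s=1-\eta$ gives the noise of Definition 5.

Let $\Omega$ be the open disc whose diameter is the interval $(-1/(2q),\,1-\eta/2)$. For $z\in\Omega$, write $s=\operatorname{Re}z$. We have $|\operatorname{Im}z|\le1$, and $1+s\lambda\ge\eta/2$ for all $\lambda\in[-1,q-1]$. Thus

$$
|1+z\lambda|\le(1+s\lambda)\sqrt{1+4\lambda^2/\eta^2}\le(1+s\lambda)e^{2\lambda^2/\eta^2}.
$$

It follows that $\sum_v|K_v(z;u)|\le e^{2B/\eta^2}$ on $\Omega$.

For any signs $\epsilon_v$, the polynomial

$$
F(z)=\sum_v\epsilon_v\sum_u\Delta(u)K_v(z;u)
$$

is therefore bounded on $\Omega$ by $\|\Delta\|_1e^{2B/\eta^2}$. The coefficient of $z^a$ in $K_v(z;u)$ is a sum of functions of $a$ attributes. So $F$ has a zero of order greater than $t$ at $0$.

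Let $\psi$ map $\Omega$ conformally onto the unit disc with $\psi(0)=0$, and set $\theta=|\psi(1-\eta)|$. The Schwarz lemma gives $|F(1-\eta)|\le\|\Delta\|_1e^{2B/\eta^2}\theta^t$. Choosing the signs to match the summands completes the proof. ∎

The lemmas yield the general bound.

**Theorem 1** (Swap-invariant releases). *There are constants $C_1,c_1>0$ with the following property. If $\eta$-noisy distributions $P$ and $Q$ agree to order $t$, then the releases of any swap-invariant $k$-anonymizer on $N$ instances from $P$ and from $Q$ satisfy*

$$
\mathrm{TV}\le\exp\bigl(C_1(\ln N+d/k)-c_1t\bigr).
$$

*Proof.* We may assume $N\ge k$, since otherwise both releases are $\bot$. The noise is an invertible linear map on each attribute. Hence the clean distributions $\mu_P,\mu_Q$ also agree to order $t$.

Change the instances from $P$ to $Q$ one at a time. When instance $i$ changes, it suffices to compare the views, since they determine the releases. Set $B=C_2(\ln N+d/k+L)$.

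For each $y$, apply Lemma 3 to $\Delta_y=\mu_P(\cdot,y)-\mu_Q(\cdot,y)$ and to the views with $y_v=y$ and $\mathcal E(v)\le B$. Since $\sum_y\|\Delta_y\|_1\le2$, these views contribute at most $2e^{2B/\eta^2}\theta^t$ to the $\ell_1$ distance.

By Lemma 2, the other views $v\ne\bot$ contribute at most $2e^{-L}$. The contribution of $\bot$ is at most the sum of all the others. Adding over the $N$ changes gives

$$
\mathrm{TV}\le2N\bigl(e^{2B/\eta^2}\theta^t+e^{-L}\bigr).
$$

Take $L=t\eta^2\ln(1/\theta)/(4C_2)$. The first term in parentheses becomes $e^{2C_2(\ln N+d/k)/\eta^2}\theta^{t/2}$, and the theorem follows. ∎

For box-invariant releases, groups of size two already give the full effect.

**Theorem 2** (Box-invariant releases). *If $\eta$-noisy distributions $P$ and $Q$ agree to order $t$, then the releases of any box-invariant $k$-anonymizer satisfy*

$$
\mathrm{TV}\le2N^2(1-\eta/q)^t .
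$$

*Proof.* Consider a release that assigns box $A^{(i)}$ to instance $i$. Its probability is a factor independent of $P$, multiplied by $\prod_iP(A^{(i)}\times\{y_i\})$. If all widths are at most $t$, this probability is the same under $Q$.

To bound the probability of a wider box, define for $i\ne i'$

$$
W_{ii'}=\prod_{j:\ (i,j)\text{ is fresh}}q\,\mathbf 1[x_{ij}=x_{i'j}] .
$$

Then $\mathbb EW_{ii'}=1$. Given the release, the instances are independent, each conditioned on its box and its $y$ value.

Suppose that $i$ and $i'$ share the box $A$. Condition further on $x_{i'}$ and on the clean vector $u$ of instance $i$. The factors of $W_{ii'}$ are then independent, counting a factor $1$ for each entry that is not fresh. Since $x_{i'j}\in A_j$, factor $j$ has mean

$$
\frac{(1-\eta)\mathbf 1[u_j\in A_j]+\eta}{(1-\eta)\mathbf 1[u_j\in A_j]+\eta|A_j|/q}.
$$

This equals $1$ if $A_j=\Sigma$, and is at least $(1-\eta/q)^{-1}$ otherwise.

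So any release with a box of width above $t$ gives $\sum_{i\ne i'}W_{ii'}$ a conditional mean of at least $(1-\eta/q)^{-t}$. Such releases have total probability at most $N^2(1-\eta/q)^t$, under either distribution. Accounting for $\bot$ as before proves the bound. ∎

Low-order marginals can in turn be published, which gives a characterization of counting queries. For $f:\Sigma^d\to[0,1]$, let $\deg_\varepsilon(f)$ be the least $t$ for which $u\mapsto\mathbb E[f(x)\mid u]$ is uniformly within $\varepsilon$ of a sum of functions of at most $t$ attributes each.

**Corollary 1.** *Let $0<\varepsilon<1$ and $t=\deg_\varepsilon(f)\ge1$. Consider estimating $\mathbb E_Pf$, with success probability $2/3$ for every $\eta$-noisy $P$, from a swap-invariant $k$-anonymizer.*

- *Accuracy $\varepsilon$ requires $\ln N\ge\Omega(t)-O(1+d/k)$.*
- *Accuracy $2\varepsilon$ is attainable with $N=k(2d)^{O(t)}/\varepsilon^2$.*

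*Proof.* Linear programming duality gives a signed measure $\Delta$ with $\|\Delta\|_1=1$ that annihilates all functions of at most $t-1$ attributes and has $\sum_u\Delta(u)\mathbb E[f\mid u]>\varepsilon$. Use $2\Delta^+$ and $2\Delta^-$ as clean distributions. Their noisy versions agree to order $t-1$, and their means of $f$ differ by more than $2\varepsilon$. An estimator of accuracy $\varepsilon$ forces $\mathrm{TV}\ge1/3$, so Theorem 1 gives the lower bound.

For the upper bound, write the approximant in its orthogonal decomposition under the uniform law, $\sum_{|S|\le t}f_S$. The approximant is bounded by $2$, so $|f_S|\le2^{t+1}$. Noise multiplies $f_S$ by $(1-\eta)^{|S|}$. Hence $\sum_S(1-\eta)^{-|S|}\mathbb E_Pf_S$ is within $\varepsilon$ of $\mathbb E_Pf$.

Use a separate batch for each $S$, grouped by $x_S$, and fail if a group is too small. This is swap-invariant. Every value of $x_S$ has probability at least $(\eta/q)^t$. Batches of size $k(2d)^{O(t)}/\varepsilon^2$ therefore make failure less likely than $0.1$, and give the empirical estimate standard deviation at most $\varepsilon/3$. Chebyshev's inequality finishes the proof. ∎

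## V. 1-NN Error on Classes with Equal Marginals

We now construct two classes that 1-NN separates but low-order marginals do not. Most instances carry a weak signal. A few *hubs* serve as their nearest neighbors, and hubs of the correct class are slightly closer. Both effects are hidden by moment matching.

Let $n$ be sufficiently large and let $h\ge1$ be an integer. Set

$$
p=\Bigl\lfloor\frac{\log_2n}{9}\Bigr\rfloor,\quad t=\Bigl\lfloor\frac{hp}{10}\Bigr\rfloor,\quad\delta=\frac1{400h},\quad w=\Bigl(\frac{4000}{\delta}\Bigr)^2,\quad Z=\frac n{8^p}\ge64^p .
$$

We use two inequalities of Bernstein [23]. Let $F$ be a real polynomial of degree at most $s$, and put $\|F\|=\max_{[-1,1]}|F|$.

- For $|x|<1$, we have $|F'(x)|\le s\|F\|/\sqrt{1-x^2}$.
- Inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$, we have $|F|\le\rho^s\|F\|$.

The second inequality implies $|F(3)|\le6^s\|F\|$, and $|F(z)|\le e^{s|z|}\|F\|$ for all complex $z$.

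**Lemma 4.** *There are probability measures $\pi_\pm$ and $\nu_\pm$ on $[-1,1]$ such that:*

*(a) $\pi_+$ and $\pi_-$ have equal moments through order $h$, and $\pi_\pm(\{\pm\delta\})\ge0.995$.*

*(b) $\nu_+$ and $\nu_-$ have equal moments through order $t$, and $\nu_+\ge e_0/Z$. Each of $\nu_+-e_0/Z$ and $\nu_-$ gives mass at most $1/n$ to $(-\delta,1]$.*

*Proof.* (a) For $\deg F\le h$,

$$
|F(\delta)-F(-\delta)|\le4\delta h\|F\|=\|F\|/100 .
$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $J$ with $\|J\|_1\le1/100$. Taking $F=1$ shows that $J^+$ and $J^-$ have equal mass, which is at most $1/200$. Normalize $e_\delta+J^-$ and $e_{-\delta}+J^+$.

(b) Let $\deg F\le t$. On $|z|\le48\delta$, we have $|F(z)|\le e^{48t\delta}\|F\|\le2^p\|F\|$. By Cauchy's estimates, the Taylor polynomial of $F$ at $0$ of degree $2p$ is within $2^p24^{-2p}\|F\|$ of $F$ on $|z|\le2\delta$.

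The increasing affine map from $[-2\delta,-\delta]$ onto $[-1,1]$ sends $0$ to $3$. Applying the bound at $3$ to the Taylor polynomial gives

$$
|F(0)|\le36^p\max_{[-2\delta,-\delta]}|F|+8^{-p}\|F\|.
$$

Apply Hahn–Banach in $C[-2\delta,-\delta]\oplus C[-1,1]$, with the right side as the norm. It gives $F(0)=\int F\,d(J_1+J_2)$, where $J_1$ is supported on $[-2\delta,-\delta]$, $\|J_1\|_1\le36^p$, and $\|J_2\|_1\le8^{-p}$.

The measures $e_0+J_1^-+J_2^-$ and $J_1^++J_2^+$ have equal moments through order $t$. Their common mass is at most $36^p+1\le Z$. Add the same multiple of $e_{-\delta}$ to both so that their mass becomes $Z$, and divide by $Z$. The last claim follows from $8^{-p}/Z=1/n$. ∎

**Theorem 3** (Hard distributions for 1-NN). *There are absolute constants $C_0,c_0>0$ such that, for all large $n$ and all $h\ge1$, some $\frac12$-noisy distribution on $\{\pm1\}^d\times\{0,1\}$, with $d=C_0h^2p$, has these properties.*

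*(i) The classes are equally likely and have identical marginals of order $t$.*

*(ii) Draw $n$ training instances and a test instance. With probability at least $1-n^{-c_0}$, every training instance whose Hamming distance to the test instance is within $1$ of the minimum has the class of the test instance.*

*Proof.* We first choose two codes in $\{\pm1\}^p$. A Hamming ball of radius $p/10$ has at most $2^{0.47p}$ points. By the Gilbert–Varshamov bound, there is a binary linear code $\mathcal C_0$ of dimension $\lfloor p/2\rfloor$ whose dual has minimum distance above $p/10$. The balls of radius $p/10$ around its words cover at most $2^{0.97p}$ points. So it has a coset $\mathcal C_1$ at distance above $p/10$.

In either code, any set of at most $p/10$ coordinates of a uniform word is uniformly distributed. For $\sigma\in\{\pm1\}^p$, let $\mathrm{cl}(\sigma)$ be the index of the nearer code, with ties going to $0$.

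*Construction.* Divide the attributes into blocks $I_1,\dots,I_p$ of size $w$ and a block $I_0$ of size $pw$. Thus $d=2pw$. Draw the class $\gamma$ uniformly. Then draw parameters $\beta_1,\dots,\beta_p,r$ in one of two ways.

- With probability $1-2^{-p}$, the instance is *ordinary*. Draw $\sigma$ uniformly from $\mathcal C_\gamma$, draw $\beta_b\sim\pi_{\sigma_b}$ independently, and set $r=-1/2$.
- With probability $2^{-p}$, it is a *hub*. Draw $\sigma$ uniformly from $\{\pm1\}^p$ and set $\beta=\sigma$. Draw $r\sim\nu_+$ if $\mathrm{cl}(\sigma)=\gamma$, and $r\sim\nu_-$ otherwise.

Given the parameters, the attributes are independent. Their means are $\beta_b/2$ in $I_b$ for $b\ge1$, and $(1+r)/4$ in $I_0$. All means lie in $[-1/2,1/2]$, so the distribution is $\frac12$-noisy.

*Equal marginals.* Take a product of at most $t$ distinct attributes, with $a_b$ of them in $I_b$. Its conditional mean is a fixed multiple of $(1+r)^{a_0}\prod_{b\ge1}\beta_b^{a_b}$.

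For hubs, Lemma 4(b) shows that the expectation given $\sigma$ does not depend on $\gamma$. For ordinary instances, fewer than $p/10$ blocks have $a_b>h$. By Lemma 4(a), the expectation depends on $\sigma$ only through those blocks, where $\sigma$ is uniform in both classes. This proves (i).

*Training instances.* Call a hub *leading* if $\mathrm{cl}(\sigma)=\gamma$ and $r$ was drawn from the component $e_0/Z$ of $\nu_+$. An instance is a leading hub with a specified pattern $\sigma$ with probability

$$
\tfrac12\cdot4^{-p}/Z=2^{p-1}/n .
$$

So every pattern occurs among the leading hubs, except with probability $2^p\exp(-2^{p-1})$. By Lemma 4(b), all other training instances have $r\le-\delta$, except with probability $2^{-p}$.

*Test instance.* Except with probability $2^{-p}$, the test instance is ordinary. Let $\sigma^*$ and $\gamma^*$ be its pattern and class, and let $X_b$ be the sum of its attributes in $I_b$. Since $X_0$ has mean $pw/8$, we have $X_0\ge pw/16$ except with probability $e^{-pw/512}$.

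Call a block $b\ge1$ *clear* if $\sigma_b^*X_b\ge1500\sqrt w$. When $\beta_b=\sigma_b^*\delta$, the mean of $\sigma_b^*X_b$ is $2000\sqrt w$. By Lemma 4(a) and Hoeffding's inequality, given $\sigma^*$, the blocks are independently clear with probability at least $0.99$. So at most $0.03p$ blocks are not clear, except with probability $e^{-p/1250}$.

*Nearest neighbors.* Condition on the test instance and on all training parameters. The inner product of the test instance with a training instance has mean

$$
M=\frac12\sum_{b\ge1}\beta_bX_b+\frac{1+r}{4}X_0 .
$$

It deviates from $M$ by more than $6p\sqrt w$ with probability at most $2e^{-9p}$. Since $n\le e^{7p}$, no training instance deviates this much, except with probability $2e^{-2p}$.

Assume that none of the exceptional events occurs. A leading hub with pattern $\sigma_b=\operatorname{sign}X_b$ has mean

$$
M^*=\frac12\sum_{b\ge1}|X_b|+\frac{X_0}4 .
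$$

Any training instance within $1$ of the minimum distance therefore has

$$
M\ge M^*-12p\sqrt w-2\ge M^*-13p\sqrt w. \tag{3}
$$

An instance with $r\le-\delta$ has $M\le M^*-\delta X_0/4\le M^*-62p\sqrt w$. So an instance satisfying (3) is a leading hub, and its pattern obeys

$$
\sum_{b:\ \sigma_b\ne\operatorname{sign}X_b}|X_b|\le13p\sqrt w .
$$

This pattern differs from $\sigma^*$ on fewer than $0.01p$ clear blocks, and hence on fewer than $0.04p$ blocks in total. The codes are more than $0.1p$ apart, so the hub's class is $\mathrm{cl}(\sigma)=\gamma^*$. The exceptional probabilities sum to $e^{-\Omega(p)}=n^{-\Omega(1)}$, which proves (ii). ∎

## VI. Sample Complexity of Generalized and Anatomized 1-NN

We can now compare the publishing methods. The lower bounds combine Sections IV and V. The upper bounds recover the distribution of distances to the test instance.

**Theorem 4** (Cost of generalization). *There are absolute constants $c,C>0$ such that, for all large $n$ and all $2\le k,l\le n^{1/3}$,*

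$$
n^{ck}\le N_{\rm swap}\le n^{Ck},\qquad N_{\rm box}\ge e^{c\sqrt{n\ln n}},\qquad N_{\rm anat}\le n^6 .
$$

*Both upper bounds use groups fixed before the data is seen.*

*Proof of the lower bounds.* Take the distribution of Theorem 3 and add an independent sensitive attribute, uniform on $2l$ values. Call the result $P$, and obtain $Q$ by exchanging the class labels. By property (i), $P$ and $Q$ agree to order $t$.

The sensitive attribute adds at most $1$ to any distance. By property (ii), 1-NN has error at most $n^{-c_0}$ on both distributions. On the other hand, the errors of any fixed classifier under $P$ and $Q$ sum to $1$. So a learner's two expected errors sum to at least $1-\mathrm{TV}$, where $\mathrm{TV}$ is the distance between the releases. Matching 1-NN thus forces $\mathrm{TV}\ge1/2$.

For a swap-invariant publisher, Theorem 1 with $q=2$ and $\eta=1/2$ now gives

$$
C_1\ln N\ge c_1\Bigl(\frac{hp}{10}-1\Bigr)-\frac{C_1C_0h^2p}{k}-\ln2 .
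$$

Let $\alpha=c_1/(20C_0C_1)$, and suppose first that $k\ge1/\alpha$. Take $h=\lfloor\alpha k\rfloor$. Then $d=O(k^2\ln n)$ is at most $n$, and

$$
C_1\ln N\ge c_1hp/20-O(1)=\Omega(k\ln n).
$$

For $k<1/\alpha$, a bound of $\Omega(\sqrt n)$ is enough. Put the uniform distribution on $\lfloor\sqrt n\rfloor$ points at pairwise distance at least $2$, label them at random, and add the same sensitive attribute. Then 1-NN has error $o(1)$. A learner that sees only $\lfloor\sqrt n\rfloor/4$ instances, even unprotected ones, has average error at least $3/8$.

For a box-invariant publisher, take $h=\lfloor\sqrt{n/(C_0p)}\rfloor$. Then $d\le n$ and $t=\Omega(\sqrt{n\ln n})$. Theorem 2 gives $2N^2(3/4)^t\ge1/2$, as required.

*Proof of the upper bounds.* Fix a test instance. For a training instance, let $T$ be twice its distance to the test instance, plus its class. Then $T\in\{0,\dots,R-1\}$, where $R=2d+4$. The prediction of 1-NN depends only on its $n$ values of $T$ and on the tie-breaking.

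It suffices to estimate the law of $T$ within $1/(100n)$ in $\ell_1$, with probability $0.98$. The learner then takes the nearest probability vector, draws $n$ values from it, and applies the 1-NN rule. This changes the prediction probabilities by at most $0.03$.

For generalization, fix $J$ groups of size $k$ and $J$ groups of size $k+1$. The release determines the sum of $T$ over each group. For each $R$-th root of unity $\zeta$, write $\varphi=\mathbb E\zeta^T$. Averaging $\zeta^{\sum T}$ over the groups of each size gives unbiased estimates $U$ of $\varphi^k$ and $U'$ of $\varphi^{k+1}$. Each has variance at most $1/J$.

Set $\varepsilon=1/(200nR)$ and $J=200R\,\varepsilon^{-2k-2}$. By Chebyshev's inequality, all $2R$ estimates have error at most $\varepsilon^{k+1}$ with probability $0.99$. On this event there are two cases.

- If $|U|\ge\varepsilon^k$, estimate $\varphi$ by $U'/U$. The error is $|U'-\varphi U|/|U|\le2\varepsilon$.
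- Otherwise, estimate $\varphi$ by $0$. Here $|\varphi|^k\le2\varepsilon^k$, so the error is again at most $2\varepsilon$.

Fourier inversion gives the law of $T$ with $\ell_1$ error at most $2\varepsilon R=1/(100n)$. The training size is $(2k+1)J\le n^{Ck}$.

For anatomy, fix $J$ pairs of groups, each group of size $g=\lceil60l\ln n\rceil$. Fail if some group is not $l$-diverse.

Let $E$ specify the class and the distance on the identifying attributes. Let $F$ specify whether the sensitive value equals that of the test instance. For a group $G$, the release shows the counts $a_G$ of $E$ and $b_G$ of $F$. For a pair of groups $G,G'$, independence gives

$$
\mathbb E\Bigl[\frac{a_Gb_G}{g}-\frac{(g-1)\,a_Gb_{G'}}{g^2}\Bigr]=P(E\cap F).
$$

The variable in brackets has absolute value at most $g$. There are $4(d+1)$ events $E\cap F$, and they determine the law of $T$. Averaging over the pairs gives expected $\ell_1$ error at most $4(d+1)g/\sqrt J$. By Markov's inequality, $J=O(g^2n^4)$ achieves the required accuracy with probability $0.99$. The training size is $2gJ=O(l^3n^4\ln^3n)\le n^6$.

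To bound failure, merge the sensitive values into at most $4l+1$ bins, each of probability at most $1/(2l)$. By the Chernoff bound, a group violates diversity with probability at most $(4l+1)e^{-g/(6l)}\le(4l+1)n^{-10}$. A union bound over the groups finishes the proof. ∎

On the distributions of Theorem 3, anatomy does better than this general bound. The anatomized 1-NN of [1] joins each instance with every sensitive value in its group. Each joined row keeps a true pair of identifying vector and class, and the sensitive attribute adds at most $1$ to its distance. Property (ii) thus gives error at most $n^{-c_0}$ from the same $n$ instances, for any grouping that retains them all.

Table I summarizes the analysis.

**Table I. Summary of the bounds**

| Training data | Instances needed to match $n$-instance 1-NN | Highest order of marginals revealed on noisy data |
|---|---|---|
| Original | at most $n$ | $d$ |
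| $l$-diverse anatomy | at most $n^6$, and $n$ suffice on the hard distributions | $d$ |
| Swap-invariant $k$-anonymity | $n^{\Theta(k)}$ | $O(\log N+d/k)$ |
| Box-invariant $k$-anonymity | $\exp(\Omega(\sqrt{n\log n}))$ | $O(\log N)$ |

## VII. Conclusion

This work proves that the advantage of anatomy over generalization reported in [1] reflects a loss of information that no learner can repair. Even with exact attribute histograms, swap-invariant $k$-anonymity raises the worst-case sample size of 1-NN to the power $\Theta(k)$. Anatomy costs a fixed polynomial. The cause is general: on noisy data, the release conveys only marginals of order $O(\log N+d/k)$.

The results are worst-case, and the constants are large. In particular, for releases with histograms, the separation from anatomy takes effect only for large $k$. The box-invariant bound applies for every $k\ge2$. The two methods also protect different things, since anatomy publishes the identifying attributes exactly. Finding the best constant in the exponent, and extending Corollary 1 to data without noise, remain open.
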